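# Sample-Optimal Locally Private Estimation of a Single Coefficient with Federated Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy makes it expensive to fit a $d$-dimensional model, but a single coefficient is known to be asymptotically cheaper. With $n$ clients, privacy level $\varepsilon\le1$ and $N=n\varepsilon^2$, it can be estimated at rate $N^{-1/2}$ when $d$ is fixed. How many clients are needed before this dimension-free rate sets in has remained open. We show that the answer is $N\asymp d^3$, up to logarithmic factors. More precisely, the minimax error is $\tilde\Theta(N^{-1/2}+d^{3/2}/N)$, for linear regression when $N\gtrsim d^2\log^4N$ and for logistic regression when $N\ge d^{2+\delta}$. The upper bound is attained by FedAdj, a protocol that takes one bit from each client and applies inverse Hessians by solving auxiliary federated quadratic problems. It covers smooth functionals of general strongly convex risk minimizers. The lower bound holds for all fully interactive protocols, even in the well-specified Gaussian linear model. It rests on a second-order van Trees inequality whose directions are chosen from the transcript.

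## 1 Introduction

In local differential privacy (LDP) [2, 3], each client randomizes what it sends, so the server need not be trusted. The price grows with the dimension. In standard isotropic models, the squared error for a $d$-dimensional parameter rises from $d/n$ to $d^2/N$, where $N=n\varepsilon^2$ [3, 4, 5]. Often only one number is wanted, such as the coefficient of a treatment after adjustment for covariates. Duchi and Ruan [6] showed that private one-step estimators can target such a number without paying for the whole vector. Their theory keeps $d$ fixed as $n\to\infty$, so it does not say when the other $d-1$ parameters stop mattering. Without privacy this question has been studied closely, and for linear regression a nearly linear sample size is enough [11]. This paper answers its private counterpart: *how many clients are needed to estimate one coefficient of a $d$-dimensional model under local privacy?*

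**Table 1: Root mean squared error for one coefficient, and the sample size that gives a dimension-free rate.** Logarithmic factors are omitted, and the LDP rows concern linear regression with $N\gtrsim d^2$. The rows marked † are our calculations for the cited approaches. The first spreads the optimal error of the full vector over its coordinates. The second applies the usual product-of-errors bound to optimal pilot estimates.

| Setting | Method | Error | Dimension-free when |
|---|---|---|---|
| Non-private | Jackknife for Z-estimators [10] | $n^{-1/2}$ | $n\gg d^{3/2}$ |
| Non-private | Higher-order debiasing for linear regression [11] | $n^{-1/2}$ | $n\gg d$ |
| LDP | Estimate the full vector [3]† | $\sqrt{d/N}$ | never |
| LDP | One-step correction [6]† | $N^{-1/2}+d^2/N$ | $N\gtrsim d^4$ |
| LDP | Earlier lower bound [3, 6] | $N^{-1/2}$ | no restriction |
| LDP | **FedAdj (Theorem 3.4)** | $N^{-1/2}+d^{3/2}/N$ | $N\gtrsim d^3$ |
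| LDP | **Lower bound (Theorem 4.1)** | $N^{-1/2}+d^{3/2}/N$ | only if $N\gtrsim d^3$ |

We treat the following general problem. Client $i$ holds $Z_i$, and $Z_1,\dots,Z_n$ are i.i.d. For known functions $f(\theta;z)$ and $g(\theta;z)$, the server wants
$$
\tau=f(\theta^*),\qquad \theta^*=\arg\min_{\theta\in\mathbb R^d}g(\theta),\qquad f(\theta)=\mathbb Ef(\theta;Z),\quad g(\theta)=\mathbb Eg(\theta;Z).\tag{1}
$$
A coefficient corresponds to $f(\theta;z)=\theta_1$. The sensitivity of $\tau$ to errors in $\nabla g$ is the vector $u^*=[\nabla^2g(\theta^*)]^{-1}\nabla f(\theta^*)$, which is not an average of client quantities. Estimating the Hessian entry by entry does not help. It leaves an operator-norm error of order $\sqrt{d^3/N}$, which is large throughout the range $N\ll d^3$.

Li, Huang and Huang [1] met the same vector in federated bilevel optimization. They obtained it by solving an auxiliary federated quadratic problem, whose updates are linear in the clients' data. We use a statistical consequence of that linearity: privacy noise passes through the solver without turning into bias. An estimate can then have error $d/\sqrt N$ in norm but only $\sqrt{d/N}$ in each fixed direction. A bilinear form in two independent errors of this kind has size $d^{3/2}/N$. FedAdj combines independent estimates so that its leading errors all have this form.

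The term $d^{3/2}/N$ cannot be removed. We show that after any private interaction, a subspace of at least half the dimension remains poorly measured. The coefficient is a curved function of the unknown distribution on that subspace, and this curvature forces the error.

The **contributions** are as follows.

1. We give FedAdj, a one-bit LDP protocol for (1). Its error is $\tilde O(N^{-1/2}+d^{3/2}/N)$ for quadratic problems. At smoothness order $s$ there is one more term, $\tilde O((d^2/N)^{s/2})$.
2. We prove the lower bound $N^{-1/2}+\min\{d^{3/2}/N,\,N^{-1/4}\}$ for fully interactive protocols. We also show that non-interactive protocols cannot beat $\min\{\sqrt{d/N},1\}$.
3. We deduce the minimax rates for linear and logistic regression, and the threshold $N\asymp d^3$ for both.

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. $\|\cdot\|_F$ is the Frobenius norm, and $A\oplus B$ is a block-diagonal matrix. $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $\|\xi\|_{\psi_1}=\inf\{K:\mathbb Ee^{|\xi|/K}\le2\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. Throughout, $0<\varepsilon\le1$.

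## 2 Related Works

The minimax theory of LDP was developed by Duchi, Jordan and Wainwright [3], whose one-bit mechanism we use. Lower bounds for whole parameter vectors under interaction follow from communication complexity [4], or from bounds on the trace of the Fisher information [5]. For scalar targets, Duchi and Ruan [6] give local minimax bounds and one-step estimators, and Steinberger [7] develops an efficiency theory. Both work in fixed dimension. Butucea, Rohde and Steinberger [8] show that interaction improves the rate for the integral of a squared density. To our knowledge, no earlier lower bound for one coefficient under interactive LDP exceeds order $N^{-1/2}$ when $N\ge d^2$.

Without privacy, high-dimensional bias can be removed by higher-order influence functions [14], the jackknife [10], or Taylor expansion with sample splitting [11, 12]. We take two devices from this literature. Newey and Robins [13] estimate two nuisance parameters on independent samples. Koltchinskii and Li [12] bound a multilinear form by the directional error of one argument times the norms of the others. A related debiasing step is used for two-party communication in [18]. Our way of combining estimates is the classical polar form of a polynomial [17].

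The auxiliary quadratic problem comes from [1], which builds on single-loop bilevel methods such as [15]. Chen, Liu and Zhang [16] also compute inverse-Hessian-vector products by stochastic iteration, for non-private distributed inference. El Khoury et al. [19] debias bilevel estimates in a non-private, nonparametric setting. Our lower bound combines Bhattacharyya's second-order score [20] with the Bayesian argument of van Trees [21]. The new step is to adapt the score to the transcript, which Lemma B.2(b) makes possible.

## 3 Locally Private Estimation of a Scalar Target

### 3.1 Protocols and Assumptions

A protocol runs on a public blackboard for finitely many steps. Public coins and earlier messages determine who speaks next. That client posts a message from a countable set, computed from its datum, its private coins and the blackboard. The *transcript* $t$ consists of the public coins and all messages, and an estimator is a function of $t$.

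The protocol is *$\varepsilon$-LDP* if, for each value of the public coins, changing one client's datum changes the probability of any message sequence by a factor of at most $e^\varepsilon$. Clients may speak many times, so this is the fully interactive model [9]. The protocol is *non-interactive* if each client sends one message that does not depend on the other messages.

Fix an integer $s\ge3$ and constants $\mu,L,R>0$. Let $\Theta=\{\theta:\|\theta\|\le R+1\}$.

**Assumption 3.1.** $\|\theta^*\|\le R$, and $\nabla^2g(\theta)\succeq\mu I$ on $\Theta$.

**Assumption 3.2.** On $\Theta$, the derivatives of $f$ of orders $1,\dots,s$ and of $g$ of orders $1,\dots,s+1$ are continuous and have norm at most $L$.

**Assumption 3.3.** For $\theta\in\Theta$ and unit vectors $a,v$, the variables
$$
f(\theta;Z),\qquad\langle a,\nabla f(\theta;Z)\rangle,\qquad\langle a,\nabla g(\theta;Z)\rangle,\qquad\langle a,\nabla^2g(\theta;Z)v\rangle
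$$
have $\psi_1$-norm at most $L$. Their means are the corresponding population quantities.

These assumptions allow a misspecified model and an unknown covariate distribution. A datum $Z_i$ may be a client's entire local data set. We set $\chi=0$ if $f$ and $g$ are polynomials of degree at most two, and $\chi=1$ otherwise.

### 3.2 The FedAdj Algorithm

Let $\kappa=L/\mu$ and $H=\nabla^2g(\theta^*)$, so that $u^*=H^{-1}\nabla f(\theta^*)$. We work with pairs $x=(\theta,u)$ in $\mathcal X=\Theta\times\{u:\|u\|\le\kappa+1\}$. This set contains the unit ball around $x^*=(\theta^*,u^*)$. Define
$$
\mathcal L(x)=f(\theta)-\langle u,\nabla g(\theta)\rangle,\qquad
\Psi(x)=\big(\nabla g(\theta),\ \nabla^2g(\theta)u-\nabla f(\theta)\big).\tag{2}
$$
Then $\mathcal L(x^*)=\tau$, $\nabla\mathcal L(x^*)=0$ and $\Psi(x^*)=0$. Both maps are expectations of their sample versions $\mathcal L(x;Z)$ and $\Psi(x;Z)$.

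**Combining independent estimates.** Let $k=s-1$. For points $x_1,\dots,x_k$, let $x_S$ be the average of those with index in $S$. Define
$$
\mathcal BF(x_1,\dots,x_k)=\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}c_SF(x_S),\qquad c_S=\frac{(-1)^{k-|S|}|S|^k}{k!}.\tag{3}
$$
For $k=2$ this is $2F(\frac{x_1+x_2}2)-\frac12F(x_1)-\frac12F(x_2)$. If $F$ is a polynomial of degree at most $k$, then $\mathcal BF$ is affine in each argument (Proposition D.2). Thus no estimation error is multiplied by itself.

**Private queries.** Set
$$
\ell=\log N,\qquad K=L(\kappa+2)\sum_S|c_S|,\qquad c_\varepsilon=\frac{e^\varepsilon+1}{e^\varepsilon-1}\le\frac3\varepsilon .
$$
For a real function $\varphi$, the call $\mathrm{Query}(\varphi)$ uses $m$ clients who have not yet spoken. Each one clips $\varphi(Z_i)$ to $[-K\ell,K\ell]$, obtaining $y_i$. It sends $+1$ with probability $\frac12(1+\frac{y_i}{K\ell c_\varepsilon})$ and $-1$ otherwise. The server returns $K\ell c_\varepsilon$ times the average message. A vector function is queried coordinate by coordinate, with separate clients for each coordinate.

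**The auxiliary quadratic problem.** Following [1], we compute $[\nabla^2g(\theta)]^{-1}b$ by minimizing $\frac12v^\top\nabla^2g(\theta)v-\langle b,v\rangle$. Let $T=\lceil\kappa\ell\rceil$. The call $\mathrm{Solve}(\theta,b)$ starts at $v_0=0$ and returns $v_T$, where
$$
v_{j+1}=v_j-\frac1L\Big(\|v_j\|\,\mathrm{Query}\big(\nabla^2g(\theta;\cdot)\,v_j/\|v_j\|\big)-b\Big).\tag{4}
$$
The query term is zero when $v_j=0$.

> **Algorithm 1: Federated Adjoint Estimation (FedAdj)**
>
> **Pair$(0)$**
> 1. Set $\theta_0=0$. For $0\le j<T$, set $\theta_{j+1}=\Pi_\Theta\big(\theta_j-\frac1L\mathrm{Query}(\nabla g(\theta_j;\cdot))\big)$.
> 2. Set $b=\mathrm{Query}(\nabla f(\theta_T;\cdot))$. Return $\Pi_{\mathcal X}\big(\theta_T,\mathrm{Solve}(\theta_T,b)\big)$.
>
> **Pair$(l)$, for $l\ge1$**
> 1. Obtain $x_0,x_1,\dots,x_k$ from $k+1$ separate calls of Pair$(l-1)$. Let $\tilde\theta$ be the first component of $x_0$, and let $\bar x=\frac1k\sum_{i=1}^kx_i$.
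> 2. Set $(b,b')=\mathrm{Query}\big(\mathcal B\Psi(x_1,\dots,x_k;\cdot)\big)$.
> 3. Return $\Pi_{\mathcal X}\big(\bar x-(\mathrm{Solve}(\tilde\theta,b),\mathrm{Solve}(\tilde\theta,b'))\big)$.
>
> **Output**
> 1. Obtain $x_1,\dots,x_k$ from $k$ separate calls of Pair$(2k-2)$.
> 2. Return $\hat\tau=\mathrm{Query}\big(\mathcal B\mathcal L(x_1,\dots,x_k;\cdot)\big)$, using all remaining clients.

Before the last step, the algorithm schedules a fixed number $n_Q=O_s(dT)$ of scalar queries. We assign $m=\lfloor n/(2n_Q)\rfloor$ clients to each in advance. Separate calls are therefore independent, and at least $n/2$ clients remain for the last step.

**Comparison with one-step estimators.** A one-step estimator queries $\mathcal L$ at a single estimate $\hat x$. Its remainder is quadratic in $\hat x-x^*$, and the usual bound on it is $\|\hat x-x^*\|^2\approx d^2/N$. FedAdj turns this remainder into a bilinear form in independent errors. The levels of Pair make those errors small in every fixed direction, which gains a factor of $\sqrt d$.

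### 3.3 Error Analysis

For a random vector $V$, we track a strong norm and a weak norm:
$$
\|V\|_{\rm S}=(\mathbb E\|V\|^q)^{1/q},\qquad
\|V\|_{\rm W}=\sup_{\|a\|=1}\big(\mathbb E\langle a,V\rangle^2\big)^{1/2},\qquad q=2s+2\lceil\ell\rceil .
$$
One vector query has strong error of order $\rho$ and weak error of order $w$, where
$$
\rho=\frac{d\,\ell^2}{\sqrt N},\qquad w=\sqrt{\frac{d\,\ell^3}{N}}.
$$
Lemmas A.2 and A.3 control the solver and the initial pair. Lemmas A.4 and A.5 show that the strong error stays of order $\rho$ at every level. They also show that every two levels shrink the weak error by a factor of order $\rho$, until it reaches $w+\chi\rho^{s-1}$. The last step multiplies it by $\rho$ once more.

**Theorem 3.4.** *Under Assumptions 3.1–3.3, there are $c,C>0$ depending only on $(s,\mu,L,R)$ with the following property. If $N\ge3$ and $d\log^2N\le c\sqrt N$, then FedAdj is $\varepsilon$-LDP, takes at most one bit from each client, runs in at most $C\log N$ rounds, and satisfies*
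$$
\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}\le C\left(\frac{\log N}{\sqrt N}+\frac{d^{3/2}\log^{7/2}N}{N}+\chi\Big(\frac{d\log^2N}{\sqrt N}\Big)^{s}\right).
$$

Already for $s=3$, the bound is $\tilde O(N^{-1/2})$ when $N\ge d^3$. The case $\chi=0$ includes every bilinear form $a^\top H^{-1}b$ in population averages that satisfy the assumptions: take $g(\theta)=\frac12\theta^\top H\theta-b^\top\theta$ and $f(\theta)=a^\top\theta$. Influence functions at a given model have this form, as does the implicit part of each hypergradient coordinate in [1].

## 4 Lower Bound for Fully Interactive Protocols

We consider two well-specified models for $Z=(X,Y)$. In both, $\|\theta^*\|\le1$ and the target is $\tau=\theta_1^*$.

- In $\mathcal P_{\rm lin}$, $X\sim\mathcal N(0,\Sigma)$ with unknown $\frac12I\preceq\Sigma\preceq2I$. The residual $Y-X^\top\theta^*$ is a centered Gaussian of variance at most $1$, independent of $X$.
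- In $\mathcal P_{\rm log}$, $\mathbb EXX^\top\succeq\frac12I$ and $\mathbb Ee^{\langle a,X\rangle}\le e^{\|a\|^2}$ for all $a$. The label $Y\in\{\pm1\}$ has conditional log-odds $X^\top\theta^*$.

Let $\mathfrak R(\mathcal P)=\inf\sup_{P\in\mathcal P}(\mathbb E_P(\hat\tau-\tau)^2)^{1/2}$, where the infimum is over all $\varepsilon$-LDP protocols and estimators.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for $d\ge2$, $N\ge1$ and $\mathcal P\in\{\mathcal P_{\rm lin},\mathcal P_{\rm log}\}$,*
$$
\mathfrak R(\mathcal P)\ge c\left(\frac1{\sqrt N}+\min\Big\{\frac{d^{3/2}}N,\ \frac1{N^{1/4}}\Big\}\right).
$$
*Every non-interactive $\varepsilon$-LDP protocol has worst-case root mean squared error at least $c\min\{\sqrt{d/N},1\}$.*

The hard family is indexed by two vectors $\gamma,\beta$, and its coefficient is essentially a multiple of $\langle\gamma,\beta\rangle$. A reduction to detecting whether these vectors are nonzero would stop at order $d/N$, because one public random projection detects a vector of larger squared norm. We must instead show that the posterior cannot concentrate near a level set of $\langle\gamma,\beta\rangle$.

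Two obstacles arise. An adaptive protocol can concentrate its information in a few directions, and those directions can vary with the parameter. Lemma B.2(b) handles both. It dominates the information at all parameters in a ball by one matrix of trace $O(N)$, which depends only on the transcript. At least half of the eigenvalues of this matrix are $O(N/d)$. We integrate by parts twice along their eigenvectors.

## 5 Applications

### 5.1 Linear Regression

**Corollary 5.1.** *There are absolute constants $c,C>0$ such that, for $d\ge2$, $N\ge3$ and $N\ge Cd^2\log^4N$,*
$$
\mathfrak R(\mathcal P_{\rm lin})=\tilde\Theta\Big(\frac1{\sqrt N}+\frac{d^{3/2}}N\Big).
$$
*The number of clients needed for error $\alpha\le c/\sqrt d$ is $\tilde\Theta\big(\varepsilon^{-2}(\alpha^{-2}+d^{3/2}\alpha^{-1})\big)$.*

For example, at $\alpha=1/d$ both earlier upper bounds in Table 1 require $N\approx d^3$, while the optimal value is $d^{5/2}$. The upper bound also holds without a linear model, for any uniformly sub-Gaussian $(X,Y)$ with $\mathbb EXX^\top\succeq\frac12I$.

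### 5.2 Logistic Regression

**Corollary 5.2.** *Fix $\delta>0$. For $d\ge2$ and $N\ge d^{2+\delta}$,*
$$
\mathfrak R(\mathcal P_{\rm log})=\tilde\Theta\Big(\frac1{\sqrt N}+\frac{d^{3/2}}N\Big),
$$
*where the constants and the power of the logarithm depend only on $\delta$.*

In both models the error is therefore $\tilde O(N^{-1/2})$ when $N\ge d^3$. Conversely, Theorem 4.1 gives $\sqrt N\,\mathfrak R\to\infty$ whenever $N\to\infty$ and $N/d^3\to0$.

## 6 Conclusion

Under local privacy, one regression coefficient reaches its dimension-free rate at about $d^3/\varepsilon^2$ clients. Auxiliary federated quadratic problems attain this threshold with one bit per client, and no amount of interaction improves it. The bounds match up to logarithmic factors in the ranges of Corollaries 5.1 and 5.2. We do not determine the exact rate below those ranges or for $\varepsilon>1$. We also do not know whether the last term of Theorem 3.4 is necessary at finite smoothness.

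## A Proof for the Upper Bound

In this appendix, $\lesssim$ hides constants that depend only on $(s,\mu,L,R)$. We assume $\rho\le c$ for a small enough $c\le1$. Note that $1/N\le w\le\rho$.

### A.1 Query Error

By Assumption 3.3 and the choice of $K$, every scalar function queried by FedAdj has $\psi_1$-norm at most $K$. Each is determined by earlier messages and is answered by new clients. The next lemma therefore applies conditionally on the past.

**Lemma A.1.** *Let $\varphi$ have at most $2d$ coordinates, each with $\psi_1$-norm at most $K$. Then $\Delta=\mathrm{Query}(\varphi)-\mathbb E\varphi(Z)$ satisfies $\|\Delta\|_{\rm W}\le C_1w$ and $\|\Delta\|_{\rm S}\le C_1\rho$, where $C_1\lesssim1$. The final scalar query has root mean squared error $\lesssim\ell/\sqrt N$.*

*Proof.* We have $n_Q\lesssim d\ell$ and $n\ge N\ge d^2\ell^4/c^2$. Hence $m\ge1$ and $m\gtrsim n/(d\ell)$.

Clipping changes the mean of a coordinate by at most $\int_{K\ell}^\infty2e^{-y/K}dy=2K/N$. A rescaled message is unbiased for the clipped value. So $\|\mathbb E\Delta\|\lesssim\sqrt d/N\le w$.

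Each rescaled message has absolute value at most $3K\ell/\varepsilon$. By Hoeffding's lemma, the coordinates of $\Delta-\mathbb E\Delta$ are sub-Gaussian with parameter $3K\ell/(\varepsilon\sqrt m)\lesssim w$. They are independent and centered, which gives the weak bound. Each has $L^q$ norm $\lesssim\sqrt q\,w$. Minkowski's inequality in $L^{q/2}$ then gives $\|\Delta-\mathbb E\Delta\|_{\rm S}\lesssim\sqrt{dq}\,w\lesssim\rho$.

For the final query, apply the same bias and variance bounds to one coordinate and at least $n/2$ clients. ∎

### A.2 Solution Error of the Quadratic Problem and the Initial Pair

**Lemma A.2.** *For fixed $\theta\in\Theta$ and $b\in\mathbb R^d$, the error $\Delta=\mathrm{Solve}(\theta,b)-[\nabla^2g(\theta)]^{-1}b$ satisfies $\|\Delta\|_{\rm S}\lesssim\rho\|b\|$ and $\|\Delta\|_{\rm W}\lesssim w\|b\|$.*

*Proof.* Let $v^*=[\nabla^2g(\theta)]^{-1}b$ and $e_j=v_j-v^*$. By (4),
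$$
e_{j+1}=\big(I-\nabla^2g(\theta)/L\big)e_j-\xi_j/L,
$$
where $\xi_j$ is the error of the rescaled query. The matrix has norm at most $1-1/\kappa$. Lemma A.1, applied conditionally on $v_j$, gives
$$
\|\xi_j\|_{\rm S}\le C_1\rho\|v_j\|_{\rm S},\qquad\|\xi_j\|_{\rm W}\le C_1w\|v_j\|_{\rm S}.
$$

Take $c$ small enough that $C_1\rho\le\mu/2$. We claim that $\|e_j\|_{\rm S}\le\|v^*\|$ for all $j$. This holds for $j=0$. If it holds for $j$, then $\|v_j\|_{\rm S}\le2\|v^*\|$, and so
$$
\|e_{j+1}\|_{\rm S}\le(1-1/\kappa)\|v^*\|+\|v^*\|/\kappa=\|v^*\|.
$$

Now unroll the recursion in each norm and use $(1-1/\kappa)^T\le1/N$. This gives
$$
\|e_T\|_{\rm S}\le\Big(\frac1N+\frac{2C_1\rho}\mu\Big)\|v^*\|,\qquad
\|e_T\|_{\rm W}\le\Big(\frac1N+\frac{2C_1w}\mu\Big)\|v^*\|.
$$
Finally, $\|v^*\|\le\|b\|/\mu$. ∎

**Lemma A.3.** *The output $x$ of Pair$(0)$ satisfies $\|x-x^*\|_{\rm S}\lesssim\rho$.*

*Proof.* The map $\theta\mapsto\Pi_\Theta(\theta-\nabla g(\theta)/L)$ fixes $\theta^*$ and is $(1-1/\kappa)$-Lipschitz on $\Theta$. Projection is nonexpansive, so Lemma A.1 gives
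$$
\|\theta_T-\theta^*\|_{\rm S}\le R/N+C_1\rho/\mu\lesssim\rho .
$$
It also gives $\|b-\nabla f(\theta_T)\|_{\rm S}\lesssim\rho$, and hence $\|b\|_{\rm S}\lesssim1$. By Lemma A.2, $\mathrm{Solve}(\theta_T,b)$ is within $O(\rho)$ of $[\nabla^2g(\theta_T)]^{-1}\nabla f(\theta_T)$ in the strong norm. The map $\theta\mapsto[\nabla^2g(\theta)]^{-1}\nabla f(\theta)$ is $O(1)$-Lipschitz on $\Theta$ and sends $\theta^*$ to $u^*$. The last projection does not increase the distance to $x^*$. ∎

### A.3 Polarization Error

**Lemma A.4.** *Let $x_1,\dots,x_k$ be i.i.d. in $\mathcal X$, with $\|x_i-x^*\|_{\rm S}\lesssim\rho$ and $\|x_i-x^*\|_{\rm W}\le D$. Let $2\le r\le k+1$, and let $F$ have continuous derivatives of orders $1,\dots,r$ with norms $\lesssim1$ on $\mathcal X$. Then*
$$
\big\|\mathcal BF(x_1,\dots,x_k)-F(x^*)-\nabla F(x^*)(\bar x-x^*)\big\|_{\rm W}\lesssim\rho D+\rho^r .
$$
*The term $\rho^r$ is absent if $F$ is a polynomial of degree less than $r$. The left side is zero if $F$ is affine.*

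*Proof.* Let $e_i=x_i-x^*$. Write $F$ as its Taylor polynomial of degree $r-1\le k$ at $x^*$ plus a remainder. The remainder contributes at most a constant times $\sum_S\|x_S-x^*\|^r$. This has $L^2$ norm $\lesssim\rho^r$, because $q\ge2r$.

Apply Proposition D.2 to the polynomial. Its terms of degrees $0$ and $1$ give $F(x^*)+\nabla F(x^*)(\bar x-x^*)$. Its term of degree $j\ge2$ gives an average of vectors $A_j[e_{i_1},\dots,e_{i_j}]$ with distinct indices, where $\|A_j\|\lesssim1$.

Each such vector is a random matrix applied to $e_{i_1}$. The matrix is independent of $e_{i_1}$. By independence of the other errors, its operator norm has $L^2$ norm $\lesssim\rho^{j-1}\le\rho$. Proposition D.1 bounds the weak norm of the vector by $O(\rho D)$. ∎

### A.4 Refinement Lemma

Let $D_l$ be the weak error of the output of Pair$(l)$. Let $D_l^\theta\le D_l$ be the weak error of its first component.

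**Lemma A.5.** *For $0\le l\le2k-2$, the output of Pair$(l)$ has strong error $\lesssim\rho$. For $0\le l<2k-2$,*
$$
D^\theta_{l+1}\lesssim w+\chi(\rho D_l+\rho^k),\qquad
D_{l+1}\lesssim w+D_l^\theta+\chi(\rho D_l+\rho^k).\tag{5}
$$

*Proof.* We use induction on $l$, starting from Lemma A.3. The number of levels depends only on $s$, so the constants stay bounded.

Consider a call of Pair$(l+1)$. Let $y$ be its output before projection. Write $\bar e=\bar x-x^*=(\bar e_\theta,\bar e_u)$, $\mathbf b=(b,b')$, $\tilde H=\nabla^2g(\tilde\theta)$ and $G=\tilde H^{-1}\oplus\tilde H^{-1}$.

*Strong error.* The map $\Psi$ is $O(1)$-Lipschitz and vanishes at $x^*$, so $\|\mathcal B\Psi\|_{\rm S}\lesssim\rho$. Lemma A.1 gives $\|\mathbf b\|_{\rm S}\lesssim\rho$. Lemma A.2 then gives $\|y-x^*\|_{\rm S}\lesssim\rho$, and projection preserves this bound.

*Effect of the projection.* The set $\mathcal X$ contains the unit ball around $x^*$. Hence
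$$
\|\Pi_{\mathcal X}y-y\|\le\|y-x^*\|\,\mathbf 1\{\|y-x^*\|>1\}\le\|y-x^*\|^{q/2}.
$$
For small $c$ we have $\|y-x^*\|_{\rm S}\le1/e$. So the $L^2$ norm of the left side is at most $e^{-q/2}\le1/N\le w$.

*Weak error.* The Jacobian of $\Psi$ at $x^*$ is
$$
J=\begin{pmatrix}H&0\\E&H\end{pmatrix},\qquad E=\nabla^3g(\theta^*)[u^*]-\nabla^2f(\theta^*),\qquad\|E\|\lesssim1 .
$$
Let $\Delta$ be the joint error of the two solver calls. Then
$$
y-x^*=(I-GJ)\bar e-G(\mathcal B\Psi-J\bar e)-G(\mathbf b-\mathcal B\Psi)-\Delta .
$$
The matrix $G$ has norm at most $1/\mu$. It depends only on $x_0$, so it is independent of $(x_1,\dots,x_k,\mathbf b)$, and Proposition D.1 applies to the first three terms.

By Lemma A.4 with $r=k$, the second term has weak norm $\lesssim\chi(\rho D_l+\rho^k)$. Here we use that $\Psi$ is affine when $\chi=0$. By Lemmas A.1 and A.2, the last two terms have weak norm $\lesssim w$. The first term equals
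$$
\Big(\tilde H^{-1}(\tilde H-H)\bar e_\theta,\ \ \tilde H^{-1}(\tilde H-H)\bar e_u-\tilde H^{-1}E\bar e_\theta\Big).
$$
Since $\|\tilde H-H\|\le\chi L\|\tilde\theta-\theta^*\|$, its two components have weak norms $\lesssim\chi\rho D_l$ and $\lesssim\chi\rho D_l+D_l^\theta$. Adding these bounds proves (5). ∎

### A.5 Proof of Theorem 3.4

Each client sends at most one bit. Both values of that bit have probability in $[\frac12(1-c_\varepsilon^{-1}),\frac12(1+c_\varepsilon^{-1})]$. The ratio of these endpoints is $e^\varepsilon$, so the protocol is $\varepsilon$-LDP. Calls at the same level can run in parallel, so $O(sT)$ rounds suffice.

The second inequality in (5) gives $D_{l+1}\lesssim w+D_l+\chi\rho^k$. Applying it at the next level, together with the first inequality, gives
$$
D_{l+2}\lesssim w+D_{l+1}^\theta+\chi(\rho D_{l+1}+\rho^k)\lesssim w+\chi(\rho D_l+\rho^k).
$$
Since $D_0\lesssim\rho$, we obtain $D_{2k-2}\lesssim w+\chi\rho^k$ after $k-1\ge1$ applications.

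Now apply Lemma A.4 to $\mathcal L$ with $r=s$. Recall that $\mathcal L(x^*)=\tau$ and $\nabla\mathcal L(x^*)=0$, and that $\mathcal L$ has degree at most two when $\chi=0$. Therefore
$$
\big(\mathbb E(\mathcal B\mathcal L-\tau)^2\big)^{1/2}\lesssim\rho D_{2k-2}+\chi\rho^s\lesssim\rho w+\chi\rho^s .
$$
By Lemma A.1, the final query adds $O(\ell/\sqrt N)$. Since $\rho w=d^{3/2}\ell^{7/2}/N$, the theorem follows. ∎

## B Proof for the Lower Bound

In this appendix, $\lesssim$ hides absolute constants.

### B.1 The Hard Family

Fix $1\le p\le d-1$, and let $\vartheta=(\gamma,\beta)\in\mathbb R^p\times\mathbb R^p$. Draw $A\sim\mathcal N(0,1)$, $G\sim\mathcal N(0,I_p)$ and $Y$ independently. In the linear case $Y\sim\mathcal N(0,1)$, and in the logistic case $Y$ is a uniform sign. Put
$$
W=A\gamma+Y\beta+G .
$$
Let $X$ consist of $A$, $W$ and $d-1-p$ further independent standard Gaussian coordinates. Call the law of $(X,Y)$ $P_\vartheta$.

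**Lemma B.1.** *If $\|\vartheta\|\le1/8$, then $P_\vartheta$ belongs to the corresponding class, and*
$$
\tau(\vartheta)=-\frac{\langle\gamma,\beta\rangle}{1+\|\beta\|^2}\quad\text{(linear)},\qquad
\tau(\vartheta)=-2\langle\gamma,\beta\rangle\quad\text{(logistic)}.
$$

*Proof.* The vector $X$ is a standard Gaussian plus a perturbation whose $L^2$ norm in any unit direction is at most $1/8$. So its covariance has eigenvalues in $[(7/8)^2,(9/8)^2]\subset[\frac12,2]$. Each $\langle a,X\rangle$ is a linear combination of independent Gaussians and possibly a sign. Hence $\mathbb Ee^{\langle a,X\rangle}\le e^{\mathrm{Var}\langle a,X\rangle/2}\le e^{\|a\|^2}$.

The covariates carry information about $Y$ only through $W-A\gamma=Y\beta+G$. In the linear case, $Y$ given $X$ is Gaussian with mean $\langle\beta,W-A\gamma\rangle/(1+\|\beta\|^2)$ and variance $1/(1+\|\beta\|^2)$. In the logistic case, the log-odds are $2\langle\beta,W-A\gamma\rangle$. In both cases the coefficient vector has norm at most $1$, and the coefficient of $A$ is as stated. ∎

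### B.2 Information from One Client

Given the public coins, the probability of a message sequence is a product of $n$ factors. The $i$-th factor depends on the data only through $z_i$. Let $\nu$ be the law of the transcript when every client holds a fixed value $z_0$, and divide each factor by its value at $z_0$. The transcript then has density $\prod_iQ_i(t,z_i)$ with respect to $\nu$. Privacy gives $e^{-\varepsilon}\le Q_i\le e^\varepsilon$, so
$$
e^{-1}\le Q_i\le e,\qquad|Q_i-1|\le2\varepsilon .
$$
Under $P_\vartheta$, the density of the transcript is $\prod_i\bar Q_i(t,\vartheta)$, where $\bar Q_i(t,\vartheta)=\mathbb E_{Z\sim P_\vartheta}Q_i(t,Z)$. Each $\bar Q_i$ is smooth in $\vartheta$. Define
$$
S_i=\frac{\nabla\bar Q_i}{\bar Q_i},\qquad B_i=\frac{\nabla^2\bar Q_i}{\bar Q_i}.
$$

**Lemma B.2.** *For every transcript $t$ and client $i$, the following hold.*

*(a) For all $\vartheta$, $\|S_i\|\le6\varepsilon$ and $\|B_i\|_F\le22\varepsilon$.*

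*(b) There is a $p\times p$ matrix $\Gamma_i(t)\succeq0$, not depending on $\vartheta$, such that $\operatorname{tr}\Gamma_i\le8\varepsilon^2$ and*
$$
S_iS_i^\top\preceq23\,(\Gamma_i\oplus\Gamma_i)\qquad\text{for all }\|\vartheta\|\le1/8 .
$$

*Proof.* Let $\omega=(A,Y)$ and $m_\omega=A\gamma+Y\beta$. Let $\phi(\omega,W)$ be $Q_i-1$ averaged over the extra coordinates of $X$. Then $|\phi|\le2\varepsilon$ and $\bar Q_i=1+\mathbb E\phi(\omega,m_\omega+G)$.

(a) Differentiating the Gaussian density gives
$$
\nabla\bar Q_i=\mathbb E[\phi\cdot(\omega\otimes G)],\qquad
\nabla^2\bar Q_i=\mathbb E\big[\phi\cdot\big(\omega\omega^\top\otimes(GG^\top-I)\big)\big].
$$
The vector $\omega\otimes G$ has identity covariance. Cauchy–Schwarz in each direction gives $\|\nabla\bar Q_i\|\le2\varepsilon$.

Next, take a matrix $M$ with $p\times p$ blocks $M_{ab}$, and let $M_\omega=\sum_{a,b}\omega_a\omega_bM_{ab}$. Then
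$$
\mathbb E\langle M_\omega,GG^\top-I\rangle^2\le2\,\mathbb E\|M_\omega\|_F^2\le2\,\mathbb E\|\omega\|^4\,\|M\|_F^2\le16\|M\|_F^2 .
$$
Hence $\|\nabla^2\bar Q_i\|_F\le8\varepsilon$. Dividing by $\bar Q_i\ge1/e$ proves (a).

(b) Write $G=G_1+G_2$ with independent $G_1,G_2\sim\mathcal N(0,I/2)$. Put
$$
\zeta_\omega(x)=\nabla_x\,\mathbb E_{G_2}\phi(\omega,x+G_2)=2\,\mathbb E_{G_2}[\phi(\omega,x+G_2)G_2].
$$
Cauchy–Schwarz in each direction gives $\|\zeta_\omega(x)\|^2\le8\varepsilon^2$. Define
$$
\Gamma_i=\mathbb E\big[\zeta_\omega(G_1)\zeta_\omega(G_1)^\top\big].
$$
This matrix does not involve $\vartheta$, and its trace is at most $8\varepsilon^2$.

Let $\Lambda=\exp(2\langle m_\omega,G_1\rangle-\|m_\omega\|^2)$ be the likelihood ratio for shifting $G_1$ by $m_\omega$. For $v=(v_1,v_2)$,
$$
\langle v,\nabla\bar Q_i\rangle=\mathbb E\langle Av_1+Yv_2,\zeta_\omega(m_\omega+G_1)\rangle=\mathbb E\big[\Lambda\,\langle Av_1+Yv_2,\zeta_\omega(G_1)\rangle\big].
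$$
By Cauchy–Schwarz,
$$
\langle v,\nabla\bar Q_i\rangle^2\le\mathbb E[\|\omega\|^2\Lambda^2]\,\big(v_1^\top\Gamma_iv_1+v_2^\top\Gamma_iv_2\big).
$$
For $\|\vartheta\|\le1/8$ we have $\mathbb E[\Lambda^2\mid\omega]=e^{2\|m_\omega\|^2}\le e^{\|\omega\|^2/32}$. In both models $\mathbb E[\|\omega\|^2e^{\|\omega\|^2/32}]\le3$. Divide by $\bar Q_i^2\ge e^{-2}$ and use $3e^2\le23$. ∎

### B.3 Information from the Transcript

**Lemma B.3.** *Under every $P_\vartheta$, the vectors $S_i$ are centered and uncorrelated, and*
$$
\mathbb E\Big\|\sum_iB_i\Big\|_F^2\lesssim N,\qquad\mathbb E\Big\|\sum_iS_i\Big\|^4\lesssim N^2 .
$$

*Proof.* Give client $i$ its own parameter $\vartheta_i$. The transcript density still integrates to one:
$$
\int\prod_i\bar Q_i(t,\vartheta_i)\,d\nu(t)=1\qquad\text{for all }\vartheta_1,\dots,\vartheta_n .
$$
Lemma B.2(a) allows us to differentiate under the integral up to twice in each $\vartheta_i$. Do so, and then set all $\vartheta_i=\vartheta$. It follows that any nonempty product of entries of the $S_i$ or $B_i$ has mean zero if its factors come from distinct clients. This proves the first assertion. It also gives $\mathbb E\|\sum_iB_i\|_F^2=\sum_i\mathbb E\|B_i\|_F^2\lesssim N$.

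For the fourth moment, take an independent $\eta\sim\mathcal N(0,I_{2p})$. Let $a_i=\langle\eta,S_i\rangle$ and $\sigma_j=\sum_ia_i^j$. The sum of $a_{i_1}a_{i_2}a_{i_3}a_{i_4}$ over distinct indices has mean zero. By Newton's identities, this sum equals
$$
\sigma_1^4-6\sigma_1^2\sigma_2+3\sigma_2^2+8\sigma_1\sigma_3-6\sigma_4 .
$$
We have $\sigma_4\le\sigma_2^2$ and $2|\sigma_1\sigma_3|\le\sigma_1^2\sigma_2+\sigma_2^2$. Therefore
$$
\mathbb E\sigma_1^4\le\mathbb E[10\sigma_1^2\sigma_2+7\sigma_2^2]\le\tfrac12\mathbb E\sigma_1^4+57\,\mathbb E\sigma_2^2 .
$$
Averaging over $\eta$ gives $\mathbb E\sigma_1^4=3\,\mathbb E\|\sum_iS_i\|^4$ and $\mathbb E\sigma_2^2\le3\,\mathbb E(\sum_i\|S_i\|^2)^2\le3(36N)^2$. ∎

### B.4 Second-Order Lemma

**Lemma B.4.** *If $p\le\sqrt N$, every estimator satisfies*
$$
\sup_{\|\vartheta\|\le1/8}\mathbb E_\vartheta(\hat\tau-\tau(\vartheta))^2\gtrsim\frac{p^3}{N^2}.
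$$

*Proof.* **The prior.** Let $r=p/(8\sqrt N)\le1/8$ and $\lambda=\|\vartheta\|^2/r^2$. Draw $\vartheta$ from the density $e^{-V_0}\propto(1-\lambda)^{p+4}$ on the ball of radius $r$. Differentiation gives
$$
\|\nabla V_0\|\le\frac{2(p+4)}{r(1-\lambda)},\qquad\|\nabla^2V_0\|\le\frac{4(p+4)}{r^2(1-\lambda)^2}.
$$
Since $\lambda\sim\mathrm{Beta}(p,p+5)$, we have $\mathbb E(1-\lambda)^{-4}=\prod_{j=1}^4\frac{2p+j}{p+j}\le16$. Hence
$$
\mathbb E\|\nabla V_0\|^4\lesssim N^2,\qquad\mathbb E\|\nabla^2V_0\|^2\lesssim N^2/p^2.\tag{6}
$$

From now on, expectations are over the joint law of $(\vartheta,t)$. Its density is $e^{-V}$, where $V=V_0-\sum_i\log\bar Q_i$. We have
$$
\nabla V=\nabla V_0-\sum_iS_i,\qquad\nabla^2V=\nabla^2V_0+\sum_iS_iS_i^\top-\sum_iB_i .
$$

**The subspace.** The matrix $\Gamma(t)=\sum_i\Gamma_i(t)$ has trace at most $8N$. Let $P_0(t)$ be the projection onto its eigenvectors with eigenvalue at most $16N/p$. Then $\operatorname{rank}P_0\ge p/2$. Put
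$$
P=P_0\oplus P_0,\qquad M=\begin{pmatrix}0&P_0\\P_0&0\end{pmatrix},\qquad\mathcal K=P\,\nabla^2V\,P .
$$
The matrices $P$ and $M$ depend only on $t$. They satisfy $M=PMP$ and $\|M\|\le1$. By Lemma B.2(b),
$$
\|\mathcal K\|\le\|\nabla^2V_0\|+\frac{368N}{p}+\Big\|\sum_iB_i\Big\|_F .
$$
Now use (6), Lemma B.3 and the inequality $N\le N^2/p^2$. They give
$$
\mathbb E\|\mathcal K\|^2\lesssim N^2/p^2,\qquad\mathbb E\|\nabla V\|^4\lesssim N^2.\tag{7}
$$

**The second-order score.** Let $\Xi=\nabla V^\top M\nabla V-\operatorname{tr}(M\nabla^2V)$. Apply Proposition D.3 for each fixed $t$, where $M$ and $\hat\tau$ are constants, and then integrate over $t$. Its second identity, Cauchy–Schwarz and (7) give
$$
\mathbb E\,\Xi^2\le\mathbb E\big[\|\mathcal K\|\,\|\nabla V\|^2\big]+2p\,\mathbb E\|\mathcal K\|^2\lesssim N^2/p.\tag{8}
$$
We may assume that the Bayes risk of $\hat\tau$ is finite. The first identity then gives
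$$
\mathbb E[(\tau-\hat\tau)\,\Xi]=\mathbb E\operatorname{tr}(M\nabla^2\tau).\tag{9}
$$

**The curvature.** In the logistic case, $\operatorname{tr}(M\nabla^2\tau)=-4\operatorname{rank}P_0$. In the linear case,
$$
\operatorname{tr}(M\nabla^2\tau)=-\frac{2\operatorname{rank}P_0}{1+\|\beta\|^2}+\frac{4\|P_0\beta\|^2}{(1+\|\beta\|^2)^2}\le-\operatorname{rank}P_0 ,
$$
because $\|\beta\|\le1/8$ and $\operatorname{rank}P_0\ge1$. In both cases, the right side of (9) has absolute value at least $p/2$. Cauchy–Schwarz and (8) now give
$$
\mathbb E(\hat\tau-\tau)^2\ge\frac{(p/2)^2}{\mathbb E\,\Xi^2}\gtrsim\frac{p^3}{N^2}.
$$
The worst-case risk is at least this Bayes risk. ∎

### B.5 Proof of Theorem 4.1

Apply Lemmas B.1 and B.4 with $p=\min\{d-1,\lfloor\sqrt N\rfloor\}$. This gives $\mathfrak R\gtrsim\min\{d^{3/2}/N,\,N^{-1/4}\}$.

For the other two bounds, take $p=d-1$ and a unit vector $v\in\mathbb R^p$. Consider the subfamily $\beta=v/16$, $\gamma=\xi v$, with $|\xi|\le h\le1/16$. On it, $\tau$ is a nonzero absolute constant times $\xi$. By Lemma B.3, the Fisher information of the transcript about $\xi$ is
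$$
I(\xi)=\sum_i\mathbb E_\vartheta\langle S_i,(v,0)\rangle^2 .
$$
Lemma B.2(a) gives $I(\xi)\le36N$. Proposition D.4 with $h=1/(16\sqrt N)$ then gives $\mathfrak R\gtrsim N^{-1/2}$. Together with the previous paragraph, this proves the first claim.

Suppose now that the protocol is non-interactive. Then $\Gamma_i$ depends only on the public coins and the $i$-th message. Under $P_\vartheta$, the law of this pair has density $\bar Q_i\le e$ with respect to its law under $\nu$. Thus $\mathbb E_\vartheta\Gamma_i\preceq e\,\mathbb E_\nu\Gamma_i$.

The deterministic matrix $\bar\Gamma=\sum_i\mathbb E_\nu\Gamma_i$ has trace at most $8N$. Choose $v$ with $v^\top\bar\Gamma v\le8N/p$. Lemma B.2(b) gives $I(\xi)\lesssim N/p$. Proposition D.4 with $h=\frac1{16}\min\{\sqrt{p/N},1\}$ proves the second claim. ∎

## C Proofs for the Applications

In both models, take $R=1$ and $f(\theta;z)=\theta_1$.

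*Proof of Corollary 5.1.* Take $g(\theta;z)=\frac12(y-x^\top\theta)^2$ and $s=3$. Then $\mu=\frac12$ and $\chi=0$. A product of two sub-Gaussian variables is sub-exponential, so the assumptions hold with an absolute constant $L$. Theorem 3.4 gives the upper bound. Theorem 4.1 matches it, because $d^{3/2}/N\le N^{-1/4}$ when $N\ge d^2$.

For the sample complexity, note that $\alpha\le d^{-1/2}$ implies
$$
d^2\le d^{3/2}/\alpha\le\alpha^{-4}.
$$
By the left inequality, the stated number of clients meets the condition of Theorem 3.4, after multiplication by a logarithmic factor. By the right inequality, Theorem 4.1 forces $N\gtrsim\alpha^{-2}+d^{3/2}/\alpha$. The case $N<1$ is excluded for small $c$, since the risk is nonincreasing in $n$ and is at least a constant for $1\le N\le2$. ∎

*Proof of Corollary 5.2.* Take $g(\theta;z)=\psi(yx^\top\theta)$ with $\psi(a)=\log(1+e^{-a})$. Every derivative of $\psi$ is bounded. Hölder's inequality and the sub-Gaussian moments of $X$ therefore give Assumptions 3.2 and 3.3 for every $s$, with $L$ depending only on $s$.

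For $\|\theta\|\le2$, a unit vector $v$ and a large enough absolute constant $a_0$,
$$
v^\top\nabla^2g(\theta)v\ge\psi''(a_0)\Big(\tfrac12-\big(\mathbb E\langle v,X\rangle^4\big)^{1/2}\,\mathbb P(|X^\top\theta|>a_0)^{1/2}\Big)\ge\frac{\psi''(a_0)}4 .
$$
This gives Assumption 3.1.

Choose $s=2+\lceil1/\delta\rceil$. If $N\ge d^{2+\delta}$, then
$$
(d^2/N)^{s/2}\le(d^2/N)\,d^{-\delta(s-2)/2}\le d^{3/2}/N .
$$
Also $d^2/N\le N^{-\delta/(2+\delta)}$, so Theorem 3.4 applies once $N$ exceeds a constant depending on $\delta$. Below that constant, the estimator $\hat\tau=0$ suffices. Theorem 4.1 gives the lower bound. ∎

## D Useful Propositions

**Proposition D.1** (cf. [12]). *If a random matrix $A$ is independent of a random vector $V$, then $\|AV\|_{\rm W}\le(\mathbb E\|A\|^2)^{1/2}\|V\|_{\rm W}$.*

*Proof.* For a unit vector $a$, we have $\mathbb E[\langle A^\top a,V\rangle^2\mid A]\le\|A\|^2\|V\|_{\rm W}^2$. Take expectations. ∎

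**Proposition D.2** (polar form, cf. [17]). *Let $A$ be a symmetric $j$-linear map with $0\le j\le k$, and let $F(x)=A[x-x^*,\dots,x-x^*]$. With $e_i=x_i-x^*$,*
$$
\mathcal BF(x_1,\dots,x_k)=\binom kj^{-1}\sum_{i_1<\dots<i_j}A[e_{i_1},\dots,e_{i_j}].
$$

*Proof.* By multilinearity,
$$
|S|^kF(x_S)=\sum_{(i_1,\dots,i_k)\in S^k}A[e_{i_1},\dots,e_{i_j}].
$$
In (3), a given tuple therefore has total coefficient $\frac1{k!}\sum_{S\supseteq\{i_1,\dots,i_k\}}(-1)^{k-|S|}$. This equals $1/k!$ if the tuple is a permutation and zero otherwise. Each set of $j$ indices occupies the first $j$ places in $j!(k-j)!$ permutations. ∎

The second identity below is a case of the classical Bochner formula for a weighted divergence.

**Proposition D.3.** *On the ball $\|\vartheta\|\le r$, let $e^{-V}$ be $(1-\|\vartheta\|^2/r^2)^b$ times a smooth positive function, where $b\ge5$. For a constant symmetric matrix $M$, let $U=M\nabla V$ and $\Xi=\langle U,\nabla V\rangle-\operatorname{div}U$. Then, for every smooth $F$ on the closed ball,*
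$$
\int F\,\Xi\,e^{-V}=\int\operatorname{tr}(M\nabla^2F)\,e^{-V},
$$
$$
\int\Xi^2e^{-V}=\int\Big(U^\top\nabla^2V\,U+\operatorname{tr}\big((M\nabla^2V)^2\big)\Big)e^{-V}.
$$

*Proof.* We have $\Xi e^{-V}=\operatorname{tr}(M\nabla^2e^{-V})$. Both $e^{-V}$ and its gradient vanish on the boundary, so two integrations by parts give the first identity.

For a vector field $Y$, put $\delta Y=\langle Y,\nabla V\rangle-\operatorname{div}Y$, so that $\Xi=\delta U$. If $\varphi Ye^{-V}$ is $C^1$ on the closed ball and vanishes on its boundary, the divergence theorem gives
$$
\int\varphi\,\delta Y\,e^{-V}=\int\langle\nabla\varphi,Y\rangle e^{-V}.
$$
This condition holds for $(\varphi,Y)=(\Xi,U)$ and for $(\varphi,Y)=(U_j,\partial_jU)$. In both cases $\varphi Y$ is a smooth field times $(1-\|\vartheta\|^2/r^2)^{-3}$.

Direct differentiation gives $\partial_j\Xi=(\nabla^2V\,U)_j+\delta(\partial_jU)$. Hence
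$$
\int\Xi^2e^{-V}=\sum_j\int U_j\,\partial_j\Xi\,e^{-V}=\int\Big(U^\top\nabla^2V\,U+\sum_{i,j}\partial_iU_j\,\partial_jU_i\Big)e^{-V}.
$$
The Jacobian of $U$ is $M\nabla^2V$, which proves the second identity. ∎

**Proposition D.4** (van Trees inequality [21]). *Let a family indexed by $\xi\in[-h,h]$ have positive densities with respect to a probability measure. Suppose they are continuously differentiable in $\xi$ with uniformly bounded derivatives, and that the Fisher information is at most $I$. Then every estimator satisfies*
$$
\sup_{|\xi|\le h}\mathbb E_\xi(\hat\xi-\xi)^2\ge\frac1{I+\pi^2/h^2}.
$$
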